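# When Does Russian Roulette on Increasing Averages Have an Expectation?

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to debias an importance sampling estimate of $1/Z$ or $\log Z$ is to apply Russian roulette to the running averages of the weights. Wei and Murray used this estimator as their baseline, and knew of no proof that it has an expectation. We give a necessary and sufficient condition that covers every truncation distribution. With power-law truncation, the expectation exists exactly when the rounded log-weight has finite entropy under the target. With stretched exponential truncation, it exists exactly when the Kullback–Leibler divergence of the target from the proposal is finite. With a geometric tail it exists only if the weights are constant, and with truncation supported on the factorials it always exists. Whenever the expectation exists, it is correct. The proof rests on a general fact: for reverse submartingales, the usual summability condition becomes exact when it is checked only at the times where the survival probability halves.

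## 1 Introduction

Importance sampling estimates a normalizing constant $Z$ without bias, but inference often needs a nonlinear function of $Z$. Pseudo-marginal samplers for doubly-intractable posteriors need $1/Z$, and latent variable models are trained on $\log Z$. Russian roulette removes the bias of a convergent sequence of estimates by randomly truncating a telescoping series (McLeish, 2011; Glynn and Rhee, 2014).

Lyne et al. (2015) brought this technique to doubly-intractable inference. Wei and Murray (2017) isolated its simplest form, the Increasing Averages Estimator (IAE), which uses the reciprocals of the running averages of the weights. They showed that the standard sufficient condition for finite expectation fails for the IAE on a two-point space. They left open whether the expectation exists, and built Markov chain estimators for which it does. The SUMO estimator of Luo et al. (2020) is the IAE with a logarithm in place of the reciprocal.

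Later guarantees were obtained by changing the estimator, using antithetic multilevel differences (Blanchet et al., 2019; Shi and Cornish, 2021), Taylor series (Chopin et al., 2024), or coupled chains (Deligiannidis et al., 2024). For general roulette sums there is a sharp theory of square integrability (Rhee and Glynn, 2015; Kahalé, 2019). It does not settle the question, because the IAE has infinite variance whenever its expected cost is finite.

We determine which pairs of importance sampler and truncation distribution give the IAE an expectation. First, we replace the standard condition by an exact one, valid for any reverse submartingale (Proposition 1). Second, we turn that condition into an explicit integral test (Theorem 1). Table 1 lists its main consequences.

| Number of weights $N$ | The expectation exists if and only if |
|---|---|
| supported on the factorials | (always) |
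| $\Pr(N\ge n)\sim cn^{-\alpha}$, $\alpha>0$; or $\log_2N$ geometric | $\lceil\log_2 (w/Z)\rceil$ has finite entropy under $P$ |
| $\Pr(N\ge n)=\exp(-n^\beta)$, $0<\beta<1$ | $\mathrm{KL}(P\,\Vert\,Q)<\infty$ |
| $\Pr(N\ge n)=\exp(-n/\log^\gamma n)$, $\gamma>2$ | $\int_0^\infty Q(w>u)^{1-1/\gamma}\,du<\infty$ |
| the same with $0<\gamma\le2$; geometric tail; Poisson | (never) |

*Table 1: Finite expectation when estimating $1/Z$ or $\log Z$, under the assumptions of Section 2. The target is $P$, the proposal is $Q$, and the weight $w$ is not constant. The tail formulas need only hold for large $n$.*

In particular, the IAE is unbiased in Wei and Murray's experiments, although their truncation distribution fails for some samplers on countable spaces. SUMO with a geometric tail has no expectation even on a two-point space.

## 2 Preliminaries

Let $P=P^*/Z$ be a target and $Q$ a proposal, with weight function $w=P^*/Q$. Write $W=w(X)$ for $X\sim Q$. We assume that $W$ is positive and not almost surely constant, with $\mathbb EW=Z<\infty$. Every such law arises from an importance sampler: take $X=W$ and $P^*(dx)=x\,Q(dx)$. Let $\bar W_n$ be the average of the first $n$ terms of an i.i.d. sequence $W_1,W_2,\dots$ with this law.

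We estimate $f(Z)$, where $f:(0,\infty)\to\mathbb R$ satisfies three conditions:

- $f$ is convex and strictly decreasing;
- $f(x)+L\log x$ is nondecreasing on $[Z,\infty)$ for some $L$;
- $\mathbb E|f(W)|<\infty$.

The first two hold for $1/x$, for $x^{-r}$ with $r>0$, and for $-\log x$. The third says that the estimate from a single weight has an expectation. For $f(x)=1/x$ it is the assumption that Wei and Murray make for their backward coupled estimator.

By rescaling, **we take $Z=1$ from now on.** Positive constants $c,C$ may depend on $f$ and on the distributions involved, and may change between lines. We write $\asymp$ for equality up to such constants.

### 2.1 Russian Roulette Truncation

Let $Y_1,Y_2,\dots$ be integrable random variables with $\mathbb EY_n\to y\in\mathbb R$, and put $Y_0=0$. Let $N\ge1$ be an independent finite random integer with $q_n=\Pr(N\ge n)>0$ for all $n$. The roulette estimator is

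$$S=S_N,\qquad S_n=\sum_{i=1}^n\frac{Y_i-Y_{i-1}}{q_i}.\tag{1}$$

We say that $S$ has an expectation if $\mathbb E|S|<\infty$. By Fubini's theorem, this holds, with $\mathbb ES=y$, provided that

$$\sum_n\mathbb E|Y_{n+1}-Y_n|<\infty.\tag{2}$$

This is the condition used by Glynn and Rhee (2014) and by Wei and Murray. The IAE is (1) with $Y_n=f(\bar W_n)$. Our $N$ counts weights, so it exceeds Wei and Murray's by one.

### 2.2 The Role of Finite Expectation

If $\mathbb E|S|=\infty$, averages of independent copies of $S$ almost surely have no finite limit. Moreover, the signed pseudo-marginal chain of Lyne et al. (2015) targets a measure with density proportional to $|S|$. That measure cannot be normalized if $\mathbb E|S|=\infty$ on a set of parameters of positive posterior probability. Averaging several estimates at each step does not help, since a sum of independent variables is integrable only if each of them is.

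## 3 Using Halving Times to Test a Roulette Sum

Condition (2) ignores cancellation between successive differences. Cancellation survives in (1) for as long as the factors $1/q_i$ remain comparable, which suggests grouping the terms as follows.

**Definition 1.** For $0<u\le1$, let $t(u)=\max\{n:q_n\ge u\}$. The *halving times* of $N$ are $t_k=t(2^{-k})$, for $k\ge0$.

The halving times are nondecreasing, tend to infinity, and lie in the support of $N$. We may take $N=t(U)$, with $U$ uniform on $(0,1]$ and independent of $Y$. Put
$$I_k=\mathbb E\big[|S|\,;\ 2^{-k-1}<U\le2^{-k}\big],$$
so that $\sum_kI_k=\mathbb E|S|$.

**Lemma 1.** *If $\mathbb E|S|<\infty$, then $\mathbb ES=y$. Moreover, there are integers $n_k\in[t_k,t_{k+1}]$ such that, for all $l>k$,*
$$\mathbb E|Y_{n_l}-Y_{n_k}|\le3(I_k+\dots+I_l).\tag{3}$$

*Proof.* For $0<u\le1$,
$$Y_{t(u)}=\int_u^1S_{t(v)}\,dv+u\,S_{t(u)}.\tag{4}$$
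Indeed, the coefficient of $Y_i-Y_{i-1}$ on the right is $((q_i-u)+u)/q_i=1$ if $q_i\ge u$, and is zero otherwise.

Choose $u_k\in[2^{-k-1},2^{-k}]$ to minimize the step function $u\mapsto\mathbb E|S_{t(u)}|$, and set $n_k=t(u_k)$. Then $u_k\mathbb E|S_{n_k}|\le2I_k$. Subtracting (4) at $u_k$ from (4) at $u_l$ gives (3). Taking expectations in (4) at $u_k$ and letting $k\to\infty$ gives $y=\mathbb ES$. ∎

Thus a roulette estimator cannot have a wrong expectation. To decide whether it has one, we need some structure. The sequence $Y$ is a *reverse submartingale* if it is adapted to decreasing $\sigma$-fields $\mathcal G_n$ and
$$a_n:=\mathbb E[Y_n\mid\mathcal G_{n+1}]-Y_{n+1}\ge0\qquad(n\ge1).$$

**Lemma 2.** *If $Y$ is a reverse submartingale and $1\le m'\le m\le n\le n'$, then*
$$\mathbb E|Y_n-Y_m|\le2\,\mathbb E|Y_{n'}-Y_{m'}|+3(\mathbb EY_{m'}-\mathbb EY_{n'}).$$

*Proof.* Let $\delta=\mathbb EY_{m'}-\mathbb EY_{n'}=\sum_{m'\le j<n'}\mathbb Ea_j$. For $m'\le i\le n'$, put $D_i=Y_i-Y_{n'}-\sum_{i\le j<n'}a_j$. Then $\mathbb E[D_i\mid\mathcal G_{i+1}]=D_{i+1}$ for $i<n'$, so
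$$\mathbb E|D_i|\le\mathbb E|D_{m'}|\le\mathbb E|Y_{n'}-Y_{m'}|+\delta.$$
Now use $Y_m-Y_n=D_m-D_n+\sum_{m\le j<n}a_j$. ∎

**Proposition 1.** *Let $Y$ be a reverse submartingale with $\mathbb EY_n\to y\in\mathbb R$. Then $\mathbb E|S|<\infty$ if and only if*
$$\sum_k\mathbb E|Y_{t_{k+1}}-Y_{t_k}|<\infty,\tag{5}$$
*and in that case $\mathbb ES=y$.*

*Proof.* Suppose that $\mathbb E|S|<\infty$. Lemma 1 gives $\mathbb ES=y$. For $k\ge1$ we have $n_{k-1}\le t_k\le t_{k+1}\le n_{k+1}$, so Lemma 2 and (3) bound the $k$-th term of (5) by
$$6(I_{k-1}+I_k+I_{k+1})+3(\mathbb EY_{n_{k-1}}-\mathbb EY_{n_{k+1}}).$$
This is summable.

Conversely, write $S=Y_{t_0}+\sum_kB_k$, where $B_k$ collects the terms of (1) with $t_k<i\le r:=\min(N,t_{k+1})$. We have $B_k=0$ unless $r>t_k$, an event of probability less than $2^{-k}$. On that event, with $e_i=Y_i-Y_{t_k}$, summation by parts gives
$$B_k=\frac{e_r}{q_r}-\sum_{t_k<i<r}e_i\Big(\frac1{q_{i+1}}-\frac1{q_i}\Big).$$
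The absolute values of the coefficients add up to at most $2/q_r\le2^{k+2}$. By the independence of $N$ and Lemma 2,
$$\mathbb E|B_k|\le4\max_{t_k\le i\le t_{k+1}}\mathbb E|e_i|\le8\,\mathbb E|Y_{t_{k+1}}-Y_{t_k}|+12(\mathbb EY_{t_k}-\mathbb EY_{t_{k+1}}).$$
This is summable under (5). ∎

Proposition 1 applies to the IAE. Let $\mathcal G_n$ be generated by the empirical measure of $W_1,\dots,W_n$ and by all later weights. Then $\mathbb E[\bar W_n\mid\mathcal G_{n+1}]=\bar W_{n+1}$, so Jensen's inequality makes $f(\bar W_n)$ a reverse submartingale. It lies between an affine function of $\bar W_n$ and $n^{-1}\sum_if(W_i)$, so it is uniformly integrable and $\mathbb EY_n\to f(Z)$.

## 4 Unbiasedness of Increasing Averages

We now evaluate (5) for the IAE. The law of the weights enters only through
$$T(u)=\mathbb E\min\{1,W^2/u^2\},\qquad\Phi(h,t)=\frac1t\int_0^t\min\{1,hT(u)\}\,du.$$
Truncated second moments such as $T$ are a classical measure of the spread of a random walk (Klass, 1980; Pruitt, 1981). We prove the estimates we need directly.

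The function $T$ is nonincreasing, $\Pr(W>u)\le T(u)\le1/u$, and $\int_0^\infty T(u)\,du=2$. Also $T(u)\ge T(1)\min\{1,u^{-2}\}$. Hence, for $1\le h\le t$,
$$\Phi(h,t)\ge hT(t)\qquad\text{and}\qquad\Phi(h,t)\ge T(1)\sqrt h/t.\tag{6}$$

### 4.1 Clipping the Averages

Let $K_n$ be $\bar W_n$ clipped to the interval $[1/2,2]$. Excursions outside this interval have no effect on (5).

**Lemma 3.** *The remainder $R_n=f(\bar W_n)-f(K_n)$ satisfies $\sum_n\mathbb E|R_{n+1}-R_n|<\infty$.*

*Proof.* We have $R_n=f_1(\bar W_n)-f_2(\bar W_n)$, where $f_1=(f-f(1/2))_+$ and $f_2=(f(2)-f)_+$.

The function $f_1$ is convex and vanishes on $[1/2,\infty)$. By Jensen's inequality and symmetry,
$$\mathbb Ef_1(\bar W_n)\le\mathbb E[f_1(W_1);\bar W_n<1/2]\le\mathbb Ef_1(W)\,\Pr(W_2+\dots+W_n<n/2).$$
The weights are positive, so the last probability decays exponentially by Chernoff's bound. Thus $\sum_n\mathbb Ef_1(\bar W_n)<\infty$.

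The sequence $f_2(\bar W_n)$ is nonnegative and, almost surely, eventually zero. Its total variation is therefore at most twice the sum of its downward steps. Since $\bar W_{n+1}\ge n\bar W_n/(n+1)$, the growth condition on $f$ bounds the $n$-th downward step by $(L/n)\mathbf 1\{\bar W_n>2\}$. Capping the weights at $n$ and using Chebyshev's inequality gives
$$\Pr(\bar W_n>2)\le n\Pr(W>n)+\mathbb E[\min(W,n)^2]/n\le2nT(n).$$
So $\sum_n\Pr(\bar W_n>2)/n\le4$, which completes the proof. The convergence of this last series goes back to Spitzer (1956). ∎

### 4.2 The Size of an Increment

Let $\mu(x)=\mathbb E\min(W,x)$, which increases to $1$.

**Lemma 4.** *Let $1\le m<n$, $h=\min(m,n-m)$ and $\Phi=\Phi(h,m)$. Then*
$$\mathbb E|K_n-K_m|\le10\,\Phi+3(\mu(n)-\mu(m)).$$
*There are $c>0$ and $m_0$, depending only on the law of $W$, such that $\mathbb E|K_n-K_m|\ge c\,\Phi$ whenever $m\ge m_0$.*

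*Proof. Capped sums.* Let $V_i=\min(W_i,m)$ and $\rho=(\sum_{i\le h}V_i^2)^{1/2}$. Markov's inequality applied to $\sum_{i\le h}\min\{1,V_i^2/u^2\}$ gives $\Pr(\rho>u)\le\min\{1,hT(u)\}$ for $u\le m$. For $u>m$ it gives $\Pr(\rho>u)\le hT(m)m^2/u^2$. Integrating and using (6), we get $\mathbb E\rho\le2m\Phi$.

Symmetrization gives $\mathbb E|\sum_{i\le h}(V_i-\mu(m))|\le2\,\mathbb E\rho$. The mean absolute error of an i.i.d. average is nonincreasing in the sample size, so
$$\frac hm\,\mathbb E|\bar V_l-\mu(m)|\le4\Phi\qquad\text{for all }l\ge h.\tag{7}$$

*Upper bound.* Write $\bar W_n=(1-\theta)\bar W_m+\theta A$, where $A$ is the average of $W_{m+1},\dots,W_n$ and $\theta=(n-m)/n\le h/m$. We claim that
$$|K_n-K_m|\le\theta\,|A-\min(\bar W_m,2)|.$$
If $\bar W_m\le2$, this holds because clipping is 1-Lipschitz. If $\bar W_m>2$, it holds because $K_m=2$ and $\bar W_n\ge2(1-\theta)+\theta A$. Consequently,
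$$|K_n-K_m|\le\min\{2,\theta|A-\mu(m)|\}+\theta\,|\min(\bar W_m,2)-\mu(m)|.$$

For the first term, separate the event that one of $W_{m+1},\dots,W_n$ exceeds $n$. Off that event, write $W_i=V_i+(\min(W_i,n)-V_i)$. By (7), the first term has expectation at most
$$2(n-m)\Pr(W>n)+(\mu(n)-\mu(m))+4\Phi\le3(\mu(n)-\mu(m))+4\Phi.$$
For the second term, separate the event that one of $W_1,\dots,W_m$ exceeds $m$. By (6) and (7), its expectation is at most $2hT(m)+4\Phi\le6\Phi$.

*Lower bound: resampling.* Let $r=n$ if $n\le2m$, and $r=m$ otherwise. Form $\bar W_r^*$ and $K_r^*$ by replacing the last $h$ of the first $r$ weights with independent copies. Then
$$\mathbb E|K_r-K_r^*|\le2\,\mathbb E|K_n-K_m|.$$
When $n\le2m$, this holds because $(K_m,K_n^*)$ has the law of $(K_m,K_n)$. When $n>2m$, we may use $W_{m+1},\dots,W_{2m}$ as the copies, and then $(K_m^*,K_n)$ has that law.

Let $B$ be the sum of the replaced weights, let $B^*$ be the sum of their copies, and put $D=B-B^*$. If at least one of $\bar W_r$ and $\bar W_r^*$ lies in $[3/4,5/4]$, then
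$$|K_r-K_r^*|\ge\tfrac14\min\{1,|D|/m\}.$$
To handle the remaining event, put $\zeta=\min\{1,|B-h\mu(m)|/m\}$ and define $\zeta^*$ likewise. Then $\min\{1,|D|/m\}\le\zeta+\zeta^*$, and $\mathbb E\zeta\le hT(m)+4\Phi\le5\Phi$. Moreover, $\zeta$ is independent of $\bar W_r^*$, and $\zeta^*$ is independent of $\bar W_r$. Therefore
$$8\,\mathbb E|K_n-K_m|\ge\mathbb E\min\{1,|D|/m\}-10\,\Phi\,\Pr(|\bar W_r-1|>1/4).$$
The last probability tends to zero as $r\to\infty$, and $r\ge m$. It remains to show that $\mathbb E\min\{m,|D|\}\ge c\,m\Phi$.

*Lower bound: the symmetric sum.* The variable $D$ is a sum of $h$ independent copies $\xi_i$ of the symmetric variable $\xi=W-W^*$. Let $\sigma^2=\sum_i\xi_i^2$ and $T_\xi(u)=\mathbb E\min\{1,\xi^2/u^2\}$. Conditionally on the $|\xi_i|$, the Paley–Zygmund inequality for random signs gives $|D|\ge\sigma/2$ with probability at least $3/16$. Hence
$$\mathbb E\min\{m,|D|\}\ge\frac3{32}\,\mathbb E\min\{m,\sigma\}\ge\frac3{64}\int_0^m\mathbb E\min\{1,\sigma^2/u^2\}\,du.$$
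For $x_i\in[0,1]$ we have $\min\{1,\sum x_i\}\ge1-\prod(1-x_i)$. So the integrand is at least
$$1-(1-T_\xi(u))^h\ge\tfrac12\min\{1,hT_\xi(u)\}.$$

It now suffices to show that $T\le CT_\xi$. We have $\Pr(W^*\le2)\ge1/2$, and $|\xi|\ge W/2$ when $W>4$ and $W^*\le2$. So the event $W>4$ contributes at most $8T_\xi(u)$ to $T(u)$. The event $W\le4$ contributes at most $16\min\{1,u^{-2}\}\le16\,T_\xi(u)/T_\xi(1)$. Here $T_\xi(1)>0$ because $W$ is not constant. ∎

### 4.3 The Integral Test

**Theorem 1.** *Let $N$ have halving times $t_k$, and put $h_k=\min(t_k,\,t_{k+1}-t_k)$. The IAE has an expectation if and only if*
$$\sum_k\frac1{t_k}\int_0^{t_k}\min\{1,h_kT(u)\}\,du<\infty.\tag{8}$$
*In that case $\mathbb ES=f(Z)$.*

*Proof.* By Proposition 1 we must decide (5). By Lemma 3 we may replace $Y_n$ in (5) by $f(K_n)$. Since $f$ is convex and strictly decreasing on $(0,\infty)$, it is bi-Lipschitz on $[1/2,2]$, so we may replace $f(K_n)$ by $K_n$. Terms with $t_k=t_{k+1}$ vanish in both series. Lemma 4 compares the remaining terms with $\Phi(h_k,t_k)$, and the errors $\mu(t_{k+1})-\mu(t_k)$ add up to at most $1$. ∎

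The test does not involve $f$, so reciprocals and logarithms obey the same criterion.

### 4.4 Comparison to Existing Conditions

Condition (2) fails for every sampler under our assumptions. Indeed, $|Y_n-Y_m|\ge c\,|K_n-K_m|$ because $f$ is monotone and bi-Lipschitz on $[1/2,2]$. Lemma 4 and (6) then give $\mathbb E|Y_{n+1}-Y_n|\ge c/n$ for large $n$.

Conditions based on variance cannot apply at finite cost. Infinite variance has been noted for SUMO (see Chopin et al., 2024), and our lemmas show that it is general.

**Proposition 2.** *If $\mathbb EN<\infty$, then the IAE has $\mathbb ES^2=\infty$.*

*Proof.* Suppose that $\mathbb ES^2<\infty$. By Cauchy–Schwarz, the right side of (3) is at most $C2^{-k/2}$. For large $k$, choose $l$ with $n_l\ge2n_k$. Lemma 4 and (6) bound the left side below by $c\,n_k^{-1/2}$. So $t_{k+1}\ge n_k\ge c\,2^k$, and $\mathbb EN\ge\sum_k2^{-k-1}t_k=\infty$. ∎

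## 5 Demonstrations

We now apply Theorem 1 to prove each row of Table 1.

### 5.1 Finite State Spaces and Geometric Tails

**Proposition 3.** *The condition $\sum_k\sqrt{h_k}/t_k<\infty$ is necessary for the IAE to have an expectation, and is sufficient when $\mathbb EW^2<\infty$. It fails whenever $\liminf_n\Pr(N=n\mid N\ge n)>0$.*

*Proof.* Necessity follows from (6). For sufficiency, $T(u)\le\mathbb EW^2/u^2$ gives $\Phi(h,t)\le2\sqrt{h\,\mathbb EW^2}/t$.

Under the last hypothesis, the gaps $t_{k+1}-t_k$ are bounded. For large $i$, the interval $[2^i,2^{i+1})$ then contains at least $c\,2^i$ distinct halving times. Each contributes at least $2^{-i-1}$ to the series, which therefore diverges. ∎

**Example 1.** Wei and Murray use $q_n\sim cn^{-1.1}$, whose halving times grow geometrically. With this choice the IAE is unbiased on every finite state space, including their two-point example. Its variance is infinite by Proposition 2, so the IAE standard deviations that they plot are estimates of an infinite quantity.

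**Example 2.** Luo et al. (2020) start from survival probabilities of order $1/n$, and attach a geometric tail to make the expected cost finite. After this change the estimator has no expectation for any nonconstant weights. For weights of finite variance the series (8) diverges only logarithmically, so simulations are unlikely to reveal the failure.

### 5.2 Power-Law Truncation

For $j\ge0$, let
$$p_j=\mathbb E[W;\,2^j<W\le2^{j+1}]=P(2^j<w\le2^{j+1}),\qquad H=\sum_{j\ge0}p_j\log(1/p_j).$$
We omit indices with $p_j=0$ throughout. The corresponding probabilities for $j<0$ are at most $2^{j+1}$. So $H<\infty$ exactly when $\lceil\log_2w\rceil$ has finite entropy under the target.

Let $s_1<s_2<\cdots$ be the distinct halving times. Call $N$ *lacunary* if $\inf_k s_{k+1}/s_k>1$.

**Lemma 5.** *Let $N$ be lacunary, and put $\kappa_j=\#\{k:2^j\le s_k\le2^j/p_j\}$. The IAE has an expectation if and only if $\sum_jp_j\kappa_j<\infty$.*

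*Proof.* Every nonzero $h_k$ is comparable to $t_k$, so (8) is equivalent to $\sum_k\Phi(s_k,s_k)<\infty$. We show that
$$\frac14\sum_{j:\ 2^j\le t\le2^j/p_j}p_j\ \le\ \Phi(t,t)\ \le\ \frac2{\sqrt t}+8\sum_jp_j\min\Big\{\frac t{2^j},\,1,\,\sqrt{\frac{2^j}{p_jt}}\Big\}.\tag{9}$$

For $2^{j-1}<u\le2^j$ we have $T(u)\ge p_j2^{-j-1}$. If $2^j\le t\le2^j/p_j$, this range of $u$ contributes at least $p_j/4$ to $\Phi(t,t)$. This proves the lower bound.

For the upper bound, use the subadditivity of $\min\{1,\cdot\}$ together with
$$T(u)\le u^{-2}+4\sum_jp_j2^{-j}\min\{1,4^j/u^2\}.$$
The term $u^{-2}$ contributes at most $2/\sqrt t$. The average over $u\in[0,t]$ of $\min\{1,\ tp_j2^{-j}\min(1,4^j/u^2)\}$ is at most each of $tp_j2^{-j}$, $2p_j$ and $2\sqrt{p_j2^j/t}$. This proves (9).

Now sum (9) over $t=s_k$. For fixed $j$, the minima on the right add up to at most $\kappa_j+C$, because they decay geometrically on both sides of $[2^j,2^j/p_j]$. Since $\sum_jp_j\le1$ and $\sum_ks_k^{-1/2}<\infty$, the lemma follows. ∎

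**Proposition 4.** *Suppose that $q_n\sim cn^{-\alpha}$ with $\alpha>0$, or that $\log_2N$ is geometric. The IAE has an expectation if and only if $H<\infty$.*

*Proof.* In both cases the ratios $s_{k+1}/s_k$ are bounded away from $1$ and from $\infty$. Hence
$$c\log(1/p_j)-C\le\kappa_j\le C\log(1/p_j)+C,$$
and Lemma 5 applies. ∎

The proof shows where the entropy comes from. A weight of size $2^j$ dominates the running average if it arrives before time $2^j$. Such weights only become frequent enough to average out after time $2^j/p_j$. In between lie $\log_2(1/p_j)$ doublings of the sample size, and each costs a fluctuation of mean size about $p_j$.

The condition is mild. The inequality $p\log(1/p)\le px+e^{-x}$, with $x=2\log(j+2)$, shows that $\mathbb E_P\log\log(3+w)<\infty$ is enough. It can nevertheless fail.

**Example 3.** Any nonzero, nonnegative sequence $(p_j)$ with sum at most $1/2$ arises from a sampler on a countable space. Let $W=2^{j+1}$ with probability $p_j2^{-j-1}$. Otherwise let $W$ equal the constant in $[1/2,1]$ that makes $\mathbb EW=1$. Since $W\ge1/2$, we have $\mathbb E|f(W)|<\infty$.

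Taking $p_j=c/(j\log^2j)$ for $j\ge2$ gives $H=\infty$. For this sampler, the IAE has no expectation under any power-law truncation, or under the doubling scheme of Proposition 4. Wei and Murray's backward coupled estimator remains unbiased, because it only requires $\mathbb E[1/W]<\infty$.

### 5.3 Truncation That Works for Every Sampler

Exponential growth of the sample size is therefore not enough for a guarantee. We can say exactly how much more is needed.

**Proposition 5.** *Let $N$ be lacunary. The IAE has an expectation for every sampler satisfying the assumptions of Section 2 if and only if*
$$\sum_ks_k/s_{k+d}<\infty\quad\text{for some integer }d\ge1.$$
*This holds for every $N$ supported on the factorials.*

*Proof.* Let $k(j)$ be the first index with $s_k\ge2^j$, and put $b_{j,d}=2^j/s_{k(j)+d}$.

Suppose that the series converges for some $d$. Every $k$ counted by $\kappa_j$ satisfies $p_j\le2^j/s_k$. Separating the first $d$ such indices gives
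$$p_j\kappa_j\le d\,p_j+\sum_{k\ge k(j)+d}2^j/s_k\le d\,p_j+C\,b_{j,d}.$$
The numbers $b_{j,d}$ with $k(j)=k$ add up to at most $2s_k/s_{k+d}$. So $\sum_jp_j\kappa_j<\infty$, and Lemma 5 applies.

Suppose instead that the series diverges for every $d$. For $j=\lfloor\log_2s_k\rfloor$ we have $b_{j,d}\ge s_k/(2s_{k+d})$, and only boundedly many $k$ share the same $j$. Hence $\sum_jb_{j,d}=\infty$ for every $d$. We can therefore choose disjoint finite sets $J_1,J_2,\dots$, and masses $0<p_j\le b_{j,d}$ for $j\in J_d$ with $\sum_{j\in J_d}p_j=1/(4d^2)$. Example 3 realizes these masses. On $J_d$ we have $\kappa_j>d$, so $\sum_jp_j\kappa_j=\infty$.

Finally, if every $s_k$ is a factorial, then $N$ is lacunary and $s_k/s_{k+2}\le1/((k+1)(k+2))$. ∎

This guarantee is compatible with finite expected cost. For instance, take $\Pr(N=k!)\propto(k!)^{-2}$.

### 5.4 Between Power Laws and Geometric Tails

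**Proposition 6.** *Suppose that $q_n=e^{-G(n)}$ for large $n$.*

1. *If $G(x)=x^\beta$ with $0<\beta<1$, the IAE has an expectation if and only if $\mathrm{KL}(P\Vert Q)=\mathbb E[W\log W]<\infty$.*
2. *If $G(x)=x/\log^\gamma x$ with $\gamma>0$, it has an expectation if and only if $\gamma>2$ and $\int_0^\infty\Pr(W>u)^{1-1/\gamma}\,du<\infty$.*

*Proof.* For large $k$ we have $t_k=\lfloor G^{-1}(k\log2)\rfloor$, so the mean value theorem gives $h_k\asymp1/G'(t_k)$. Let $\eta_i=2^{(1-\beta)i}$ in the first case and $\eta_i=i^\gamma$ in the second. For large $i$, the interval $[2^i,2^{i+1})$ contains $\asymp2^i/\eta_i$ halving times, each with $h_k\asymp\eta_i$. The function $\Phi$ changes by a bounded factor when its arguments do. So (8) is equivalent to
$$\int_0^\infty g(u)\,du<\infty,\qquad g(u)=\sum_{i\ge1:\ 2^i\ge u}\min\{1/\eta_i,\,T(u)\}.$$
When $\sum_i1/\eta_i<\infty$, the function $g$ is bounded and only large $u$ matter.

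*First case.* At most $C\log u$ indices have $\eta_i\le u^2$, and the others contribute at most $Cu^{-2}$ in total. Since $T(u)\le1/u$, each index with $u\le2^i\le u^{1/(1-\beta)}$ contributes exactly $T(u)$. For large $u$, therefore,
$$c\,T(u)\log u\le g(u)\le C\,T(u)\log u+Cu^{-2}.$$
The integral $\int_1^\infty\min\{1,x^2/u^2\}\log u\,du$ is bounded for $x\le2$ and is $\asymp x\log x$ for $x\ge2$. Tonelli's theorem gives the claim.

*Second case.* The series in Proposition 3 is comparable to $\sum_ii^{-\gamma/2}$, so $\gamma>2$ is necessary. Assume this, and put $a=1-1/\gamma\in(1/2,1)$. For large $u$ we have $T(u)^{-1/\gamma}\ge u^{1/\gamma}\ge\log_2u$. Splitting the sum at $i=T(u)^{-1/\gamma}$ then gives $g(u)\asymp T(u)^a$.

It remains to compare $\int T(u)^a\,du$ with $\int\Pr(W>u)^a\,du$. One direction follows from $\Pr(W>u)\le T(u)$. For the other, when $j\ge1$,
$$T(2^j)\le4^{-j}+\sum_{0\le i<j}4^{\,i+1-j}\Pr(W>2^i).$$
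Since $x\mapsto x^a$ is subadditive and $4^a>2$, this yields
$$\sum_j2^jT(2^j)^a\le C+C\sum_i2^i\Pr(W>2^i)^a.$$
Both integrands are nonincreasing, so the claim follows. ∎

## 6 Discussion

We have given an exact test for when Russian roulette on increasing averages has an expectation, and shown that the estimator is then unbiased. The test validates Wei and Murray's baseline in the settings where they ran it. It also shows that the theoretical advantage of their backward coupled estimator is real. That estimator is valid for every truncation distribution, whereas for increasing averages the tail of $N$ determines which importance samplers may be used.

The proof suggests a repair. In (1), replace $Y_{n+1}-Y_n$ for $n\ge1$ by $-a_n$, which is $Y_{n+1}$ minus the average of its leave-one-out versions. These jackknife differences have one sign and the same expectations as before. They are therefore absolutely summable in mean, and the resulting estimator is unbiased for every $N$. This is a one-sample-at-a-time version of the antithetic construction used by Blanchet et al. (2019).

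Our results concern a single normalizer. A pseudo-marginal sampler also needs $Z(\theta)\,\mathbb E|S(\theta)|$ to be integrable under the posterior, which must be checked for the model at hand. Proposition 1 has wider scope. It covers any integrable convex functional of an empirical measure whose expectations converge, and so reduces the same question for other plug-in estimators to a bound on their increments.
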